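# Implicit multifunction theorems in incomplete normed spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The slope criterion of Ngai, Tron and Théra for the metric regularity of closed multifunctions does not require a complete image space, whereas their coderivative and tangential criteria do. We examine whether this assumption can be removed. The Fréchet coderivative criterion fails on every incomplete normed space. The tangential criterion, however, holds with no loss in the modulus on some dense hyperplane of every Banach space of cardinality continuum whose weak\* dual ball is not a W-space in the sense of Gruenhage. An example of such a Banach space is $L^\infty[0,1]$. Conversely, if the dual ball is a W-space and the Banach space has a Fréchet smooth norm, or merely a weaker smoothness property, then the criterion fails on every proper dense subspace. As a consequence, we obtain incomplete normed spaces in which the support points of every closed convex set are dense in its boundary.

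**Mathematics Subject Classification:** 49J52, 49J53, 46B26, 91A44.

**Key words:** Metric regularity, Implicit multifunction, Contingent derivative, Completeness, Support point, Topological game.

## 1 Introduction

Throughout, $X$ is a real Banach space, $Y$ is a real normed space with completion $Z$, and $P$ is a topological space. Products carry the maximum norm. We write $B(x,r)$ and $\bar B(x,r)$ for open and closed balls, $B_Z$ for the closed unit ball of $Z$, and $\mathfrak c$ for the cardinality of the continuum. Given a multifunction $F:X\times P\rightrightarrows Y$, put $F_p:=F(\cdot,p)$. The standing assumptions at a reference point $(\bar x,\bar p,\bar y)$ are those of Ngai, Tron & Théra [14]:

(a) $\bar y\in F(\bar x,\bar p)$;

(b) $F(\bar x,\cdot)$ is lower semicontinuous at $\bar p$;

(c) $\operatorname{gph}F_p$ is closed in $X\times Y$ for all $p$ near $\bar p$.

An implicit multifunction theorem gives conditions under which, for a given $\tau>0$,

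$$d(x,F_p^{-1}(y))\le \tau\, d(y,F(x,p))\quad\text{for all }(x,p,y)\text{ near }(\bar x,\bar p,\bar y).\tag{1}$$

Two such conditions are classical. The first uses the contingent derivative $DF_p(x,y)$, whose graph is the contingent cone to $\operatorname{gph}F_p$ at $(x,y)$. Here the contingent cone $T_C(v)$ consists of the vectors $e$ with $\liminf_{t\downarrow0}d(v+te,C)/t=0$. The condition reads

$$\|DF_p(x,y)^{-1}\|^-:=\sup_{e\in B_Y}\inf\{\|\xi\|:\ e\in DF_p(x,y)(\xi)\}\le\tau .\tag{2}$$

The second uses a coderivative, that is, a normal cone $N$ to the graph:

$$\|y^*\|\le\tau\|x^*\|\quad\text{whenever }(x^*,-y^*)\in N(\operatorname{gph}F_p,(x,y)).\tag{3}$$

We say that the *tangential criterion is valid on $Y$* if, for all $X,P,\tau$ and all $F$ satisfying (a)–(c), estimate (1) holds as soon as (2) holds at all points of $\operatorname{gph}F$ near $(\bar x,\bar p,\bar y)$. Validity of a *coderivative criterion* is defined in the same way from (3).

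The tangential criterion is valid on every Banach space; see Aubin & Frankowska [2] and Dontchev, Quincampoix & Zlateva [6]. Ivanov & Zlateva [11] treat metric domains, with a Banach image space and a complete graph. For coderivative criteria in Banach spaces we refer to the survey by Ioffe [10].

In [14, Theorem 8], estimate (1) is derived from a bound on the strong slope of the envelope $\liminf_{u\to x}d(y,F(u,p))$. A stated advantage of that approach is that $Y$ need not be complete. Completeness returns, however, in Sections 3.1 and 3.2 of [14], where slopes are estimated by coderivatives and contingent derivatives. Is it needed there?

There are reasons to expect that it is. The envelope does not change when the graph is replaced by its closure in $X\times Z$, so it detects the missing points. Conditions (2) and (3) are never tested at those points. Moreover, the usual proofs rest on the Ekeland principle [7], which characterizes completeness (Sullivan [15]).

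The closest earlier results concern support points of convex sets. Klee [13] and Borwein & Tingley [4] constructed closed convex sets without support points in certain incomplete spaces, and Fonf [8] found a bounded one in every *separable* incomplete normed space. The constant multifunction with such a set as its value satisfies (2) and (3), but violates (1) at boundary points. Thus both criteria characterize completeness among separable spaces.

Our objective is to show that beyond separable spaces the criteria behave differently. The Fréchet coderivative criterion always forces completeness. The tangential criterion does not, and neither does the Clarke coderivative criterion. What matters for the tangential criterion is Gruenhage's game [9] on the dual ball: a Fréchet smooth Banach space of cardinality $\mathfrak c$ has a proper dense subspace on which the criterion is valid exactly when the first player has no winning strategy. It also follows that separability cannot be omitted from Fonf's theorem. We know of no earlier example showing this.

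The paper is arranged as follows. Section 2 proves that, for suitable dense subspaces, tangential information passes from a graph to its completion. Section 3 derives the implicit multifunction theorem and its consequence for support points. Section 4 contains the counterexamples and the resulting characterization.

## 2 Transfer of tangential conditions to the completion

Let $Z$ be a Banach space. In round $j=1,2,\dots$ of Gruenhage's game, player I chooses a relative weak\* neighborhood $U_j$ of $0$ in $B_{Z^*}$, and player II chooses $g_j\in U_j$. Player I wins if $g_j\to0$ weak\*.

We say that $Z$ has **property (W)** if player I has a winning strategy. The maps $g\mapsto(g-g_0)/2$ show that he can then win at every point $g_0$ of the ball, so (W) says that $(B_{Z^*},w^*)$ is a W-space in the sense of [9]. The property is unaffected by equivalent renorming.

**Example 1.** Separable spaces have (W), since their dual balls are metrizable. Reflexive spaces have (W) too. Indeed, their dual balls embed in $\Sigma$-products of lines [1], and subspaces of such products are W-spaces [9].

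On the other hand, suppose that $(h_\beta)_{\beta<\omega_1}\subset Z$ and a bounded family $(f_\alpha)_{\alpha<\omega_1}\subset Z^*$ satisfy
$$f_\alpha(h_\beta)=1\ \text{ for }\alpha\le\beta,\qquad f_\alpha(h_\beta)=0\ \text{ for }\alpha>\beta.$$
A weak\* cluster point $f$ of the net $(f_\alpha)$ vanishes on every $h_\beta$. For a fixed small $c>0$, player II can always answer with some $c(f_\alpha-f)$. If $\beta$ exceeds the countably many indices used, then all the answers take the value $c$ at $h_\beta$. Hence (W) fails.

Such families exist in $\ell_1(\omega_1)$, with the unit vectors and $f_\alpha=1_{[\alpha,\omega_1)}$, and in $C[0,\omega_1]$, with $h_\beta=1_{[0,\beta]}$ and the point evaluations. By the Hahn–Banach theorem they exist in every space containing $\ell_1(\omega_1)$, such as $\ell_\infty$, $L^\infty[0,1]$ and the space of measures $C[0,1]^*$. The five spaces just named have cardinality $\mathfrak c$.

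We need a linear form of the game. A *linear strategy* $\sigma$ assigns a finite-dimensional subspace of $Z$ to each finite sequence in $B_{Z^*}$, including the empty one. A sequence $(f_j)_{j\ge1}\subset B_{Z^*}$ *follows* $\sigma$ if each $f_j$ vanishes on $\sigma(f_1,\dots,f_{j-1})$. The next proof uses Gruenhage's device of playing against all subsequences at once.

**Lemma 2.** *If $Z$ fails (W), there is $\theta\in(0,1)$ with the following property. For every linear strategy $\sigma$ there are a sequence $(f_j)$ following $\sigma$ and a vector $h\in B_Z$ such that $f_j(h)>\theta$ for all $j$.*

*Proof.* Otherwise, for each $m\ge2$ there is a linear strategy $\sigma_m$ admitting no such pair with $\theta=1/m$. We describe a strategy for player I, who keeps an auxiliary sequence $(f_j)$.

In round $j$, let $E_j$ be the sum of the subspaces $\sigma_m(s)$, where $2\le m\le j$ and $s$ runs through all subsequences of $(f_1,\dots,f_{j-1})$. Player I plays
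$$U_j:=\{g\in B_{Z^*}:\|g|_{E_j}\|<1/j\}.$$
Given the answer $g_j$, extend $g_j|_{E_j}$ to a functional $r_j$ of norm less than $1/j$, and put $f_j:=(g_j-r_j)/2\in B_{Z^*}$.

Every subsequence of $(f_j)_{j\ge m}$ follows $\sigma_m$. Consequently, for $h\in B_Z$, the inequality $f_j(h)>1/m$ holds for only finitely many $j$. Applying this to $\pm h$ and all $m$ gives $f_j\to0$ weak\*. Hence $g_j\to0$ weak\*, and $Z$ has (W), a contradiction. □

A *Cantor set* means a homeomorphic copy of $\{0,1\}^{\mathbb N}$. Call a linear subspace of $Z$ a **Bernstein subspace** if it meets every linearly independent Cantor set in $Z$. Part (ii) below is the linear version of the classical construction of Bernstein sets.

**Lemma 3.** *Let $Z$ be infinite-dimensional.*

*(i) Let $Y$ be a Bernstein subspace, $S$ a nonempty complete separable metric space, and $\pi:S\to Z$ continuous. If $\pi(V)$ has infinite-dimensional span for every nonempty open $V\subset S$, then $\pi(S)$ meets $Y$. In particular, $Y$ is dense.*

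*(ii) If $Z$ has cardinality $\mathfrak c$, it has a Bernstein subspace of codimension one.*

*Proof.* (i) We use the Kuratowski–Mycielski theorem [12, Theorem 19.1]. It says that if $S$ is a nonempty perfect Polish space and each $R_n\subset S^n$ is comeager, then some Cantor set $Q\subset S$ has all its $n$-tuples of distinct points in $R_n$, for every $n$.

Our space $S$ has no isolated points. The set $R_n$ of $n$-tuples with linearly independent images is open. It is also dense, since the entries can be chosen successively in prescribed open sets. Thus $\pi(Q)$ is a linearly independent Cantor set, and it meets $Y$. For density, apply this to a small closed ball about a given point, inside a separable infinite-dimensional closed subspace containing that point.

(ii) A Cantor set is the closure of a sequence, so the linearly independent ones can be listed as $(Q_\alpha)_{\alpha<\mathfrak c}$. Fix $z\ne0$. Since each $Q_\alpha$ spans a space of dimension $\mathfrak c$, we can choose recursively
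$$y_\alpha\in Q_\alpha\setminus\operatorname{span}\big(\{z\}\cup\{y_\beta:\beta<\alpha\}\big).$$
Extend $\{z\}\cup\{y_\alpha:\alpha<\mathfrak c\}$ to a Hamel basis, and let $Y$ be spanned by all its members other than $z$. □

For $\tau>0$, $e\in Z$ and $\varepsilon>0$, consider the open convex set

$$D_\tau(e,\varepsilon):=\{(\xi,\zeta)\in X\times Z:\ \|\xi\|<\tau\|e\|+\varepsilon,\ \|\zeta-e\|<\varepsilon\}.$$

A set $G\subset X\times Z$ is called **$\tau$-open at** $a\in G$ if, for all $e\in Z$ and $\varepsilon>0$,

$$G\cap\big(a+tD_\tau(e,\varepsilon)\big)\ne\emptyset\quad\text{for some }t\in(0,\varepsilon).\tag{4}$$

This is a condition on contingent variations of the kind used in [11]. It suffices to check it for unit vectors $e$, or for $e$ in a dense subset of $Z$.

The following theorem is the main step of the paper.

**Theorem 4.** *Let $Z$ fail (W) and let $Y$ be a Bernstein subspace of $Z$. Let $G$ be closed in $X\times Y$, let $\widehat G$ be its closure in $X\times Z$, and let $O\subset X\times Z$ be open. If $G$ is $\tau$-open at every point of $G\cap O$, then $\widehat G$ is $\tau$-open at every point of $\widehat G\cap O$.*

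*Proof.* Suppose that (4) fails for $\widehat G$ at $a_0\in\widehat G\cap O$, for some unit vector $e$ and some $\varepsilon\in(0,1)$. We shall produce so many points of failure that one of them belongs to $G$.

Let $\pi:X\times Z\to Z$ be the projection. Choose $r\in(0,\varepsilon)$ with $\bar B(a_0,r)\subset O$, and set $A:=\widehat G\cap\bar B(a_0,r)$. For a cone $K$, call $a\in A$ *$K$-maximal* if $A\cap(a+K)=\{a\}$.

*Step 1: a decreasing sequence of cones.* Take $\theta$ from Lemma 2. Put $\lambda:=\varepsilon/(6(1+\tau))$ and $M:=\tau+3$, and fix numbers

$$\varepsilon>\varepsilon_0>\varepsilon_1>\dots>\varepsilon/2,\qquad 0=c_0<c_1<\dots<\lambda\theta/2 .$$

Choose $e^*\in Z^*$ with $\|e^*\|=e^*(e)=1$, and write $\ell(k):=e^*(\zeta)$ for $k=(\xi,\zeta)$. Given $f_1,\dots,f_j\in B_{Z^*}$, let $K_j$ be the closed convex cone defined by

$$\|\xi\|\le(\tau+\varepsilon_j)\ell(k),\qquad \|\zeta-\ell(k)e\|\le\varepsilon_j\ell(k),\qquad f_i(\zeta)\ge c_j\ell(k)\quad(1\le i\le j).\tag{5}$$

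These cones decrease, and $\|k\|\le M\ell(k)$ on each of them. The point $a_0$ is $K_0$-maximal, because a nonzero $k\in K_0$ with $\|k\|\le r$ lies in $\ell(k)D_\tau(e,\varepsilon)$ and satisfies $0<\ell(k)<\varepsilon$.

In each inequality of (5), the difference of the two sides is an $M$-Lipschitz function of $k$. Put $\mu_j:=\min\{\varepsilon_{j-1}-\varepsilon_j,\ c_j-c_{j-1}\}$. A vector $k\in K_j$ satisfies the inequalities defining $K_{j-1}$ with a margin of at least $\mu_j\|k\|/M$. Hence

$$\bar B(k,\delta_j\|k\|)\subset K_{j-1}\quad\text{for all }k\in K_j,\qquad\text{where }\delta_j:=\mu_j/M^2<1 .\tag{6}$$

Note that $\delta_j$ does not depend on the functionals.

For each $b\in A$, the set $A\cap(b+K_j)$ contains a $K_j$-maximal point. This is the argument of Bishop & Phelps [3]. Starting with $b^0=b$, choose $b^{n+1}\in A\cap(b^n+K_j)$ maximizing $\ell$ on this set up to $2^{-n}$. These closed sets are nested, their diameters tend to zero, and their common point is maximal.

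*Step 2: a linear strategy.* Fix integers $i(j)\in\{0,\dots,j-1\}$, $j\ge1$, taking every nonnegative value infinitely often. We define a linear strategy which, along any sequence following it, produces $K_j$-maximal points $a_j\in A$ such that

$$\|a_j-a_{i(j)}\|<2^{-j-1}r,\qquad \pi a_j\notin E_j:=\operatorname{span}\{e,\pi a_0,\dots,\pi a_{j-1}\}.\tag{7}$$

The first inequality keeps all the points in $B(a_0,r/2)$. All choices below are made according to a fixed well-ordering, and the strategy takes the value $\{0\}$ on histories that do not follow it.

Suppose that $f_1,\dots,f_{j-1}$ and $a_0,\dots,a_{j-1}$ are known. There is $b_j\in G\cap A$ with

$$\|b_j-a_{i(j)}\|<2^{-j-2}\delta_jr,\qquad \pi b_j\notin E_j .$$

Indeed, $a_{i(j)}$ is a limit of points of $G\cap O$. If such a point projects into $E_j$, then (4), applied with a direction outside $E_j$, gives arbitrarily close points of $G$ which do not.

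The strategy plays the subspace $E_j+\mathbb R\pi b_j$. Let $f_j\in B_{Z^*}$ vanish on it. This determines $K_j$, and we choose a $K_j$-maximal point $a_j=b_j+k$ with $k\in K_j$.

If $k=0$, then (7) is clear. If $k\neq0$, then
$$f_j(\pi a_j)=f_j(\pi k)\ge c_j\ell(k)>0,$$
so $\pi a_j\notin E_j$. Furthermore, $\delta_j\|k\|<\|b_j-a_{i(j)}\|$. Otherwise (6) would make $a_j-a_{i(j)}$ a nonzero element of $K_{j-1}\subset K_{i(j)}$, contrary to the maximality of $a_{i(j)}$. Therefore
$$\|a_j-a_{i(j)}\|\le2\|b_j-a_{i(j)}\|/\delta_j<2^{-j-1}r,$$
which proves (7).

*Step 3: a direction common to all the cones.* By Lemma 2, there are a sequence $(f_j)$ following this strategy and $h\in B_Z$ with $f_j(h)>\theta$ for all $j$. Consider the corresponding points $a_j$ and cones $K_j$, and set
$$e':=e+\lambda\big(h-e^*(h)e\big).$$
Since every $f_j$ vanishes at $e$,

$$e^*(e')=1,\qquad\|e'-e\|\le\varepsilon/3,\qquad\tau\|e'\|\le\tau+\varepsilon/3,\qquad f_j(e')>\lambda\theta .$$

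Thus every $(\xi,e')$ with $\|\xi\|\le\tau\|e'\|$ satisfies (5), for every $j$, with a margin of at least $\mu:=\min\{\varepsilon/6,\lambda\theta/2\}$. It follows that

$$D:=D_\tau(e',\mu/M)\subset K_j\setminus\{0\}\quad\text{for all }j.\tag{8}$$

*Step 4: a point of failure in $G$.* Let $S$ be the closure of $\{a_j:j\ge0\}$. By (7), every nonempty open subset of $S$ contains $a_j$ for infinitely many $j$, and the vectors $\pi a_j$, $j\ge1$, are linearly independent. Lemma 3(i) provides $a\in S$ with $\pi a\in Y$. As $G$ is closed in $X\times Y$, we have $a\in G\cap\bar B(a_0,r/2)$.

The set $G$ is $\tau$-open at $a$. Hence there is $a'\in G\cap(a+tD)$ with $t>0$ so small that $a'\in A$. Since $tD$ is open and $a\in S$, we have $a'-a_j\in tD$ for some $j$. By (8), this contradicts the $K_j$-maximality of $a_j$. □

## 3 Implicit multifunction theorems

In any normed space, the Clarke tangent cone is a convex cone contained in the contingent cone, and the Clarke normal cone is its polar. Theorem 4 therefore applies to both kinds of conditions.

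**Theorem 5.** *Let $Z$ be a Banach space failing (W), and let $Y$ be a Bernstein subspace of $Z$. Then the tangential criterion and the Clarke coderivative criterion are valid on $Y$.*

*In particular, every Banach space of cardinality $\mathfrak c$ failing (W) has a dense hyperplane on which both criteria are valid.*

*Proof.* Let $F$ satisfy (a)–(c). Choose $\rho>0$ and a neighborhood $W$ of $\bar p$ such that, for $p\in W$, the set $G:=\operatorname{gph}F_p$ is closed and the assumed condition holds on $G\cap O$, where
$$O:=B(\bar x,\rho)\times B(\bar y,\rho)\subset X\times Z.$$
Fix such a $p$.

We first check that $G$ is $\tau$-open at each $a\in G\cap O$. It suffices to show that $T_G(a)$ meets $D_\tau(e,\varepsilon)$ for all $e\in Y$ and $\varepsilon>0$. Under (2) this is immediate. Under (3), suppose that the Clarke tangent cone misses $D_\tau(e,\varepsilon)$. Separation in $X\times Y$ gives a nonzero Clarke normal $(x^*,y^*)$ which is nonnegative on $D_\tau(e,\varepsilon)\cap(X\times Y)$. Then

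$$0\le y^*(e)-\tau\|e\|\,\|x^*\|-\varepsilon(\|x^*\|+\|y^*\|),$$

which is incompatible with $\|y^*\|\le\tau\|x^*\|$. By Theorem 4, in either case $\widehat G$ is $\tau$-open throughout $\widehat G\cap O$.

The remaining argument is the usual one. Put $\gamma:=\rho/(2+2\tau)$. Let $x\in B(\bar x,\gamma)$, $y\in Y\cap B(\bar y,\gamma)$ and $v\in F(x,p)$ satisfy $\|v-y\|<\gamma$, and let $\tau'\in(\tau,2\tau)$. Equip $\widehat G$ with the complete metric $\varrho$ induced by the norm $\max\{\|\xi\|,\tau\|\zeta\|\}$, and put $\psi(u,w):=\|w-y\|$. The Ekeland principle [7] yields $a=(x_1,v_1)\in\widehat G$ with

$$\psi(a)+\varrho(a,(x,v))/\tau'\le\|v-y\|,\qquad \psi(b)\ge\psi(a)-\varrho(a,b)/\tau'\quad(b\in\widehat G).\tag{9}$$

The first inequality places $a$ in $O$. If $v_1\neq y$, apply (4) at $a$ with $e:=(y-v_1)/\|y-v_1\|$ and $\varepsilon<\|y-v_1\|$. We obtain $t>0$ and $b\in\widehat G$ with

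$$\psi(b)\le\psi(a)-t(1-\varepsilon),\qquad \varrho(a,b)\le t\big(\tau+(1+\tau)\varepsilon\big).$$

For small $\varepsilon$ this contradicts (9). Hence $v_1=y$, so that $(x_1,y)\in\widehat G\cap(X\times Y)=G$ and $\|x_1-x\|\le\tau'\|v-y\|$. Letting $\tau'\downarrow\tau$ and taking the infimum over $v$ proves the inequality in (1) for all such $x,p,y$ with $d(y,F(x,p))<\gamma$.

Finally, (a) and (b) give $d(\bar y,F(\bar x,p))\to0$ as $p\to\bar p$. Applying the case just proved at $\bar x$, we get

$$d(x,F_p^{-1}(y))\le\|x-\bar x\|+\tau\big(\|y-\bar y\|+d(\bar y,F(\bar x,p))\big)<\tau\gamma$$

for $(x,p,y)$ close to $(\bar x,\bar p,\bar y)$. This covers the case $d(y,F(x,p))\ge\gamma$. The last assertion follows from Lemma 3. □

A *support point* of a convex set is a point of the set at which some nonzero continuous linear functional attains its supremum over the set. The next corollary extends the Bishop–Phelps theorem on support points [3] to some incomplete spaces.

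**Corollary 6.** *Let $Y$ be as in Theorem 5, for instance a suitable dense hyperplane of $\ell_\infty$. For every closed $C\subset Y$, the points $v\in C$ with $T_C(v)\ne Y$ are dense in the boundary of $C$. If $C$ is also convex, its support points are dense in its boundary.*

*Proof.* Suppose that $T_C(v)=Y$ for all $v\in C$ near $\bar y\in C$. The constant multifunction $F:\mathbb R\rightrightarrows Y$, $F(x):=C$, satisfies (2) near $(0,\bar y)$. By Theorem 5, $F^{-1}(y)\neq\emptyset$ for all $y$ near $\bar y$, so $\bar y$ is interior to $C$. For convex $C$, the cone $T_C(v)$ is the closed convex cone generated by $C-v$. It differs from $Y$ exactly when $v$ is a support point. □

## 4 Necessity of completeness

The counterexamples in this section are constant multifunctions $F(x)=C$, $x\in\mathbb R$, where $C\subset Y$ is nonempty, closed and bounded. Such a set has a boundary point $\bar y$, and (1) fails at $(0,\bar y)$ for every $\tau$.

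Call a set $\Lambda\subset Y$ a *pattern* if it is nonempty, bounded and has no accumulation point in $Y$. It may accumulate in $Z\setminus Y$, and this is how incompleteness will be used. The next lemma builds a closed set which reproduces prescribed patterns near each of its points.

**Lemma 7.** *Suppose that a pattern $\Lambda_1$ is given, together with a rule which, after successive choices $w_1\in\Lambda_1,\dots,w_k\in\Lambda_k$, prescribes a number $\delta_k>0$ and a pattern $\Lambda_{k+1}$. Then there is a nonempty closed bounded set $C\subset Y$ with the following property. For each $v\in C$ there are an infinite sequence of such choices $(w_k)$ and positive numbers $s_k\to0$ with*

$$d\big(v+s_k(w-w_k),C\big)\le s_k\delta_k\quad\text{for all }k\text{ and all }w\in\Lambda_k .\tag{10}$$

*Proof.* To each finite sequence $\sigma$ of choices we attach a ball $B_\sigma=\bar B(c_\sigma,r_\sigma)$ of $Y$, starting with $B_\emptyset:=B_Y$. Let $\Lambda$ be the pattern prescribed after $\sigma$. Pick $w^0\in\Lambda$ and $s_\sigma\in(0,r_\sigma]$ with $s_\sigma\operatorname{diam}\Lambda\le r_\sigma/2$. For $w\in\Lambda$, let $\delta(\sigma w)$ be the number prescribed after the further choice $w$, and set

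$$c_{\sigma w}:=c_\sigma+s_\sigma(w-w^0),\qquad r_{\sigma w}:=\min\Big\{\frac{r_\sigma}2,\ s_\sigma\delta(\sigma w),\ \frac{s_\sigma}3\,d(w,\Lambda\setminus\{w\})\Big\}.$$

The balls $B_{\sigma w}$ lie in $B_\sigma$ and are pairwise disjoint. They also form a locally finite family in $Y$. Indeed, suppose that points $y_n$ of distinct balls $\bar B(c_n,r_n)$ of this family converge to $y\in Y$. Then
$$r_n\le\|c_n-c_{n+1}\|/3\le\|y_n-y_{n+1}\|\to0.$$
Hence $c_n\to y$, although $\Lambda$ has no accumulation point in $Y$.

By induction, the balls of each generation form a disjoint, locally finite family. Therefore
$$C:=\bigcap_k\ \bigcup_{|\sigma|=k}B_\sigma$$
is closed in $Y$. It contains every center, since $c_{\sigma w^0}=c_\sigma$.

A point $v\in C$ determines a unique infinite sequence $(w_k)$. Put $\sigma:=(w_1,\dots,w_{k-1})$ and $s_k:=s_\sigma\le2^{1-k}$. The distance from $v+s_k(w-w_k)$ to $c_{\sigma w}\in C$ is $\|v-c_{\sigma w_k}\|\le s_k\delta_k$. □

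### 4.1 Coderivative conditions

A functional $f$ is an *$\varepsilon$-normal* to $C$ at $v$ if
$$\limsup_{C\ni v'\to v}\frac{f(v'-v)}{\|v'-v\|}\le\varepsilon.$$
Fréchet normals correspond to $\varepsilon=0$. Limiting normals are weak\* limits of $\varepsilon_k$-normals at points $v_k\to v$ of $C$, with $\varepsilon_k\to0$.

**Theorem 8.** *Every incomplete normed space $Y$ contains a nonempty closed bounded set $C$ whose $\varepsilon$-normals all have norm at most $8\varepsilon$, for every $\varepsilon\ge0$. Consequently, neither the Fréchet nor the limiting coderivative criterion is valid on $Y$, even for $X=\mathbb R$.*

*Proof.* Let $\eta:=1/100$, and let $H$ be a maximal $1/2$-separated subset of the unit sphere of $Y$. Since $Z\setminus Y$ is dense in $Z$, for each $u\in H$ there is $z_u\in Z\setminus Y$ with $\|z_u-u\|<\eta/2$. Approximating the points $z_u-2^{-j-1}\eta u$, $j\ge1$, sufficiently well, we find distinct points $w_{u,j}\in Y\cap B(u,\eta)$ such that

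$$w_{u,j}\to z_u,\qquad\left\|\frac{w_{u,j+1}-w_{u,j}}{\|w_{u,j+1}-w_{u,j}\|}-u\right\|<\eta .$$

The set $\Lambda$ of all these points is a pattern. We claim that for each $w\in\Lambda$ and each norm-one functional $f$ there is $w'\in\Lambda$ with

$$f(w'-w)>\|w'-w\|/8.\tag{11}$$

Suppose this fails for $w=w_{u,j}$. Testing with $w_{u,j+1}$ gives $f(u)\le1/8+\eta$. Testing with $w_{u',1}$ gives $f(u'-u)\le(2+2\eta)/8+2\eta$ for every $u'\in H$. Hence $\sup_Hf\le3/8+4\eta<1/2$. But every unit vector of $Y$ is within $1/2$ of $H$, so $\sup_Hf\ge1/2$. This proves the claim.

Apply Lemma 7 with $\Lambda_k:=\Lambda$ and $\delta_k:=d(w_k,\Lambda\setminus\{w_k\})/k$. For $v\in C$ and $\|f\|=1$, relations (10) and (11) give nonzero vectors $h_k\to0$ with
$$f(h_k)>\|h_k\|/8,\qquad d(v+h_k,C)\le\|h_k\|/k.$$
This proves the bound on $\varepsilon$-normals. Every Fréchet or limiting normal $(x^*,y^*)$ to $\mathbb R\times C$ therefore has $y^*=0$, so $F\equiv C$ satisfies (3) everywhere. □

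### 4.2 Tangential conditions

We say that $Z$ has **property (S)** if there are an equivalent norm on $Z$ and a bounded symmetric convex set $K$ with dense linear span such that

$$\sup_{e\in K}\big(\|v+te\|+\|v-te\|-2\|v\|\big)=o(t)\quad\text{as }t\downarrow0,\text{ for every }v\ne0.\tag{12}$$

Spaces with an equivalent Fréchet smooth norm have (S), with $K=B_Z$. They include all reflexive spaces [5] and $C[0,\omega_1]$ (Talagrand [16]). Separable spaces have (S) as well: take a Gâteaux smooth norm [5] and a compact $K$.

**Theorem 9.** *Let $Z$ have (S) and (W). Every proper dense subspace $Y$ of $Z$ contains a nonempty closed bounded set $C$ with $T_C(v)=Y$ for all $v\in C$. Consequently, the tangential criterion is not valid on $Y$, even for $X=\mathbb R$.*

The statement is invariant under renorming, so we work with the norm in (12) and assume that $K\subset B_Z$. The patterns are supplied by the following lemma.

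**Lemma 10.** *Let $E\subset Y$ be a finite-dimensional subspace and let $\eta\in(0,1/2]$. There are a pattern $\Lambda$ and, for each $w\in\Lambda$, a number $t(w)\in(0,1]$ and a functional $f_w\in B_{Z^*}$ vanishing on $E$, such that*

$$d\big(w+t(w)e,\Lambda\big)\le t(w)\big(2|f_w(e)|+12\eta\big)\quad\text{for all }e\in K.\tag{13}$$

*Proof.* Fix $z\in Z\setminus Y$ and put $q(v):=d(v,z+E)$ for $v\in Z$. This function is convex, $1$-Lipschitz and positive on $Y$. For $v\in Y$, choose a subgradient $f_v$ of $q$ at $v$. It belongs to $B_{Z^*}$ and vanishes on $E$.

If $a$ is a nearest point to $v$ in $z+E$, then $q\le\|\cdot-a\|$, with equality at $v$. By (12), the open sets

$$O_j:=\Big\{v\in Y:\ q(v)>\frac5j,\ \ \sup_{e\in K}\big(q(v+e/j)+q(v-e/j)-2q(v)\big)<\frac\eta j\Big\}$$

therefore cover $Y$. The function
$$t(v):=\max_{j\ge1}\min\{1/j,\ d(v,Y\setminus O_j)\}$$
is positive and $1$-Lipschitz on $Y$. Moreover, $t(v)\le1/j$ for some $j$ with $v\in O_j$. By convexity of $q$, writing $t=t(v)$,

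$$q(v)>5t,\qquad q(v+te)-q(v)\le q(v)-q(v-te)+\eta t\le t\big(f_v(e)+\eta\big)\quad(e\in K).\tag{14}$$

Put $g(v):=q(v)+\eta\|v-z\|$ and $\Omega:=\{v\in Z:g(v)<1\}$. This set is nonempty, open and bounded. Let $\Lambda$ be a maximal subset of $\Omega\cap Y$ whose distinct points satisfy
$$\|w-w'\|\ge\eta\min\{t(w),t(w')\}.$$
Since $t(\cdot)$ is locally bounded away from zero on $Y$, the set $\Lambda$ is a pattern. By maximality, $d(v,\Lambda)\le\eta t(v)$ for all $v\in\Omega\cap Y$.

Let $w\in\Lambda$ and $e\in K$. Write $t:=t(w)$ and $\beta:=|f_w(e)|+2\eta\le2$. By (14),
$$g(w+te)\le g(w)+t\beta,\qquad q(w+te)>4t\ge2t\beta.$$
Move $w+te$ a distance $2t\beta$ toward a nearest point of $z+E$. This lowers $g$ by at least $2t\beta(1-\eta)\ge t\beta$, so the resulting point lies in $\Omega$.

Approximate that point within $\eta t$ by some $v\in\Omega\cap Y$. Then $\|v-w\|\le6t$, so $t(v)\le7t$. Hence
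$$d(w+te,\Lambda)\le2t\beta+\eta t+7\eta t,$$
which is (13). □

*Proof of Theorem 9.* Fix a winning strategy for player I. We use it to define the rule in Lemma 7.

Suppose that $w_1,\dots,w_{k-1}$ have been chosen, with associated functionals $f_1,\dots,f_{k-1}$. Regard these functionals as the moves of player II, and let $U_k$ be the next move of player I. Since $Y$ is dense, there is a finite-dimensional $E\subset Y$ such that every element of $B_{Z^*}$ vanishing on $E$ lies in $U_k$. Let $\Lambda_k$ be given by Lemma 10 for this $E$ and $\eta=1/(k+1)$. Once $w_k\in\Lambda_k$ is chosen, put
$$f_k:=f_{w_k}\in U_k,\qquad t_k:=t(w_k),\qquad\delta_k:=t_k/k.$$

Let $C$ be the set given by Lemma 7, and let $v\in C$. Along the corresponding sequence of choices, $f_k\to0$ weak\*, because the strategy is winning. By (10) and (13), for every $e\in K$,

$$\frac{d(v+s_kt_ke,C)}{s_kt_k}\le2|f_k(e)|+\frac{13}{k}\longrightarrow0 .$$

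The vectors $e\in Z$ with $\liminf_{t\downarrow0}d(v+te,C)/t=0$ thus form a closed cone containing $K$. Since $K$ is symmetric and convex with dense span, this cone is $Z$. Hence $T_C(v)=Y$, and $F\equiv C$ satisfies (2) everywhere, for every $\tau>0$. □

Combining Theorems 5 and 9 gives the announced characterization.

**Corollary 11.** *Let $Z$ be a Banach space of cardinality $\mathfrak c$ with property (S), for instance one with a Fréchet smooth norm. The following statements are equivalent:*

*(i) the tangential criterion is valid on some proper dense subspace of $Z$;*

*(ii) the tangential criterion is valid on some dense hyperplane of $Z$;*

*(iii) $(B_{Z^*},w^*)$ is not a W-space.*

*Proof.* Theorem 5 gives (iii) ⇒ (ii), the implication (ii) ⇒ (i) is trivial, and Theorem 9 gives (i) ⇒ (iii). □

**Remark 12.** Both alternatives occur among nonseparable Fréchet smooth spaces. The tangential criterion fails on every incomplete inner product space, and more generally on every incomplete space with reflexive completion. In contrast, $C[0,\omega_1]$ has a dense hyperplane on which the tangential and Clarke criteria are valid, while the Fréchet criterion fails there by Theorem 8.

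The results above do not decide the case of spaces with (W) but without (S). For spaces failing (W), the restriction to cardinality $\mathfrak c$ is used only in Lemma 3(ii), and we do not know whether it can be removed.
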